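\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nrm}[1]{\|#1\|}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}
\title{Trading facets for time in learning convex polyhedra with margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an algorithm that learns an intersection of $t$ halfspaces with margin $\gamma$ in $\R^d$, and outputs a polyhedron with margin $\Omega(\gamma)$, in time $\poly(d)\,(t/\gamma)^{O(1/\gamma)}$. The best previous exponent for a polyhedral hypothesis was $\tilde O(1/\gamma^2)$. The gain comes from using more facets, and we determine the exchange rate. For $t\ge\gamma^{-5}$ and $2\le A\le1/\gamma$, learning with $t^A$ facets takes time $\poly(d)\,t^{O(1/(A\gamma^2))}$, and it requires $t^{\Omega(1/(A\gamma^2))}$ equivalence queries.

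For the problem of fitting a given sample we prove a lower bound under Gap-ETH. It shows that the exponent $1/\gamma^2$ is optimal up to logarithms for any polynomial number of facets, and that polyhedra are more expensive to find than unrestricted hypotheses.
\end{abstract}

\section{Introduction}

If a halfspace separates labelled points in the unit ball of $\R^d$ with margin $\gamma$, the Perceptron finds a separator after $O(1/\gamma^2)$ updates. When the separator is an intersection of $t$ halfspaces, the known bounds depend strongly on what the learner is allowed to output.

A \emph{proper} learner must return $t$ halfspaces. Arriaga and Vempala \cite{AV} gave one whose runtime is exponential in $t/\gamma^2$. An \emph{improper} learner may return any function. The polynomial threshold construction of Klivans and Servedio \cite{KS} yields one with runtime $\poly(d)\,t^{O(1/\sqrt\gamma)}$ (Appendix~\ref{app} recalls why).

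Gottlieb, Kaufman, Kontorovich and Nivasch \cite{GKKN} introduced the intermediate goal of \emph{quasi-proper} learning, in which the hypothesis is again a polyhedron but may have more facets than the target. Given $n$ points, they find $O(t\log n)$ halfspaces with margin $\Omega(\gamma)$ in time $n^{\tilde O(1/\gamma^2)}$. Their hardness results concern the proper problem, or margins that shrink with the input. They leave open whether the exponent $1/\gamma^2$ is the price of returning a polyhedron, the price of returning a small polyhedron, or an artifact of the algorithm.

\paragraph{Our results.}
We show that it is the price of returning a small polyhedron. Our main result (Theorem~\ref{thm:alg}) is an algorithm that, for any budget of $s\ge C\gamma^{-3}t\log(t/\gamma)$ facets, learns by a polyhedron with margin $\gamma/16$ in time
\[
(ds)^{O(1)}\exp\left(O\left(\frac{\log^2(t/\gamma)}{\gamma^2\log s}\right)\right).
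\]
The smallest budget gives about $t\log t$ facets for constant $\gamma$, as in \cite{GKKN}. Balancing the two factors gives time $\poly(d)\,(t/\gamma)^{O(1/\gamma)}$, with $(t/\gamma)^{O(1/\gamma)}$ facets. The algorithm works with equivalence queries, and therefore also on a given sample and in the PAC model (Theorem~\ref{thm:pac}).

For equivalence queries this trade-off is optimal up to the constant in the exponent, with no complexity assumption (Theorem~\ref{thm:eq}). Let $\gamma$ be small, $t\ge\gamma^{-5}$ and $t^2\le s\le t^{1/\gamma}$. Ignoring factors polynomial in $d$, the best runtime $T$ achievable with $s$ facets satisfies
\[
\log T\cdot\log s=\Theta\left(\gamma^{-2}\log^2t\right),
\]
and the best runtime achievable with any number of facets is $t^{\Theta(1/\gamma)}$.

An algorithm that sees the whole sample at once is not subject to query lower bounds. For such algorithms we show, under Gap-ETH, that finding $t^A$ facets in time $\poly(n,d)\,t^B$ requires $B=\tilde\Omega(1/(A\gamma)^2)$, for all $A$ up to about $\gamma^{-2/3}$ (Theorem~\ref{thm:eth}). Thus the exponent of \cite{GKKN} is optimal up to logarithms, even if any fixed polynomial number of facets is allowed. Moreover $\max(A,B)=\tilde\Omega(\gamma^{-2/3})$, so no such algorithm attains the improper exponent $\gamma^{-1/2}$. This lower bound falls short of our algorithm by a factor of about $A$ in the exponent, and we do not close that gap.

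\paragraph{Related work.}
The closest algorithm is due to Patel and Vempala \cite{PV}. It outputs a polyhedron in time $\poly(t,1/\gamma)\exp(O(\sqrt{d\log t\log(1/\gamma)}))$, which is better than our bound when $d$ is much smaller than $\gamma^{-2}\log t$. Combining it directly with a random projection does not improve on \cite{GKKN}. If its runtime is $T$, it must fit $T^{\Omega(1)}$ positive examples, so the projection needs about $\gamma^{-2}\log T$ dimensions, and this leads back to $\log T=\tilde O(\gamma^{-2}\log t)$. Goel and Klivans \cite{GK} reach the exponent $1/\gamma$ with a hypothesis that is not a polyhedron. Lower bounds valid for all hypotheses, such as those of Tiegel \cite{Tie}, cannot exceed the improper upper bound. Diakonikolas, Kane and Manurangsi \cite{DKM} prove that time exponential in nearly $1/\gamma^2$ is needed for proper agnostic learning of one halfspace.

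Our algorithm sorts the negative points into random spherical caps. That such caps give nearly monochromatic rectangles of measure $\exp(-\tilde O(1/\gamma))$ in a sign matrix of margin $\gamma$ is in essence the key lemma of Lovett \cite{Lov} and Rothvoss \cite{Rot}. Unbalanced caps underlie the near-neighbor trade-offs of \cite{ALRW}, and guessing a cap was used for improper learning by Alman, Patel and Servedio \cite{APS}. Here the caps do not appear in the hypothesis. They only decide which facet is responsible for which points, and this makes the search for the facets a convex problem.

The query lower bound applies Angluin's method of approximate fingerprints \cite{Ang90}. The reduction uses random sets of clauses, as in \cite{DM}, and the container algorithm of Kleitman and Winston \cite{KW}.

\section{Preliminaries}

\paragraph{Notation.}
Norms are Euclidean, logarithms are natural, and $[n]=\{1,\dots,n\}$. All data lie in the unit ball of $\R^d$, and we assume $t\ge2$ and $0<\gamma\le1/2$. We write $\bar\Phi(a)$ for the probability that a standard Gaussian exceeds $a$. The runtimes of our algorithms count arithmetic operations and random draws.

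\paragraph{Polyhedra and margins.}
An \emph{$s$-polyhedron} is a set $P=\{x:f(x)\ge0\}$, where $f(x)=\min_i(w_i\cdot x+b_i)$ is a minimum of at most $s$ affine functions with $\nrm{w_i}=1$. We refer to the defining halfspaces as facets. We say that $P$ classifies a point $x$ \emph{with margin $\gamma$} if $x$ is positive and $f(x)\ge\gamma$, or $x$ is negative and $f(x)\le-\gamma$. A labelled set is \emph{$(t,\gamma)$-separable} if some $t$-polyhedron classifies all of it with margin $\gamma$. Truncating the offsets $b_i$ to $[-2,2]$ does not affect this property.

\paragraph{Envelopes.}
The $\gamma$-envelope of $P$ is the set of points within distance $\gamma$ of its boundary \cite{GKKN}. If data labelled by $P$ avoid the envelope, then $f\ge\gamma$ on the positive points and $f<0$ on the negative ones. Replacing $f$ by $f-\gamma/2$ shows that the data are $(t,\gamma/2)$-separable. Our algorithms therefore apply to envelopes with the same bounds.

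\paragraph{Equivalence queries.}
In Angluin's model \cite{Ang88}, a teacher holds a $(t,\gamma)$-separable set, which may be infinite. In each round the learner announces a polyhedron. The teacher returns a misclassified point of the set together with its label, and the process ends if there is none. When learning \emph{with margin $\theta$}, the teacher may return any point that is not classified with margin $\theta$. Returned points are called counterexamples.

\paragraph{Homogeneous form.}
Put $\kappa=\gamma/4$, $\bar x=(x,1)/\nrm{(x,1)}$ and $v_i=-(w_i,b_i)/\sqrt5$. For a $(t,\gamma)$-separable set we then have $\nrm{v_i}\le1$ and
\begin{equation}\label{eq:hom}
\max_i v_i\cdot\bar x\le-\kappa\ \text{ for positive }x,\qquad
\max_i v_i\cdot\bar x\ge\kappa\ \text{ for negative }x.
\end{equation}
Conversely, unit vectors $u_1,\dots,u_s\in\R^{d+1}$ define the $s$-polyhedron $\{x:\max_j u_j\cdot(x,1)\le0\}$. It classifies $x$ with margin $\theta$ whenever $\max_ju_j\cdot\bar x$ has the correct sign and absolute value at least $\theta$. (A constraint that does not depend on $x$ can be replaced by a halfspace with offset $\pm2$.)

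\paragraph{Caps.}
If $w$ is uniform on the unit sphere of $\R^d$ and $x$ is a unit vector, then
\begin{equation}\label{eq:cap}
\P(w\cdot x\ge\theta)\le e^{-d\theta^2/2}\quad(\theta\ge0),\qquad
\P(w\cdot x\ge\theta)\ge e^{-O(1+d\theta^2)}\quad(0\le\theta\le1/4).
\end{equation}
These standard bounds also hold for $w$ uniform on the cube $\{\pm d^{-1/2}\}^d$, provided that in the second one $x$ belongs to the cube too.

\section{Computing and learning with a budget of facets}

We first give the two lower bounds, and then the algorithm.

\subsection{Hardness}

\begin{theorem}\label{thm:eq}
There are constants $c,\gamma_0>0$ with the following property. Let $\gamma\le\gamma_0$, $t\ge\gamma^{-5}$ and $t\le s\le t^{c/\gamma^2}$. In some dimension $d=O(\gamma^{-2}\log t)$, for every randomized learner whose hypotheses are $s$-polyhedra, there is a teacher who with probability at least $0.9$ returns at least
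\[
\exp\left(\frac{c\log^2t}{\gamma^2\log s}\right)
\]
counterexamples. Consequently every learner with polyhedral hypotheses needs time $t^{\Omega(1/\gamma)}$.
\end{theorem}

\begin{proof}
Let $d=\lfloor c_1\gamma^{-2}\log t\rfloor$, and let $w_1,\dots,w_t$ be independent and uniform on the sphere. By \eqref{eq:cap} we can fix $c_1>0$ so that $\P(w_i\cdot x\ge3\gamma)\ge t^{-1/2}$ for every unit vector $x$. A point of the ball is labelled positive if $\max_iw_i\cdot x\le\gamma$, and negative if $\max_iw_i\cdot x\ge3\gamma$. This set is $(t,\gamma)$-separable. Put
\[
R=\sqrt{\frac{2\log(2s)}d},\qquad
M=\frac{d\gamma^2}{2R^2}=\Theta\left(\frac{\log^2t}{\gamma^2\log s}\right).
\]
For small $c$ and $\gamma_0$, our assumptions give $R\le1$ and $4\log t\le M\le\sqrt t$.

Consider the following rule for answering a hypothesis $H$. If $H$ misses a point of norm at most $R$, return that point as positive. Otherwise every facet of $H$ is at distance at least $R$ from the origin. By \eqref{eq:cap} the facets then cut off at most half of the unit sphere, and we return a unit vector of $H$ as negative.

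The rule does not look at the $w_i$, so once the learner's coins are fixed it produces a fixed sequence of answers. A positive answer is untruthful with probability at most $te^{-M}$, and a negative one with probability at most $(1-t^{-1/2})^t\le e^{-\sqrt t}$. Both are at most $e^{-3M/4}$. Hence the first $\lfloor e^{M/2}\rfloor$ answers are all truthful with probability at least $1-e^{-M/4}\ge0.9$. By averaging, some fixed choice of the $w_i$ achieves this probability over the learner's coins. The teacher follows the rule for as long as it is truthful.

For the last claim take $s=\lfloor t^{1/\gamma}\rfloor$. A learner running in less time than this cannot write down more than $s$ facets.
\end{proof}

For a given sample we use the randomized Gap Exponential Time Hypothesis \cite{Din,MR}, in its bounded-occurrence form. It asserts that there are constants $c_0,\eps_0,\Delta>0$ for which the following task has no randomized algorithm with runtime $O(2^{c_0N})$. The input is a 3-CNF formula with $N$ clauses, in which each variable occurs at most $\Delta$ times. One must decide whether it is satisfiable or \emph{far from satisfiable}, meaning that every assignment violates at least $\eps_0N$ clauses.

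\begin{theorem}\label{thm:eth}
Assume Gap-ETH and fix $k\ge1$. Let $\gamma>0$ be a sufficiently small constant, let $L=\lceil\log(1/\gamma)\rceil$, and let $A$ be an integer with $1\le A\le\gamma^{-2/3}L^{-12}$. Then no randomized algorithm, given $t$ and a $(t,\gamma)$-separable set of $n$ points in $\R^d$, finds with probability $2/3$ a consistent polyhedron with at most $t^A(d\log n)^k$ facets in time
\[
(nd)^k\,t^{B},\qquad B=\frac1{A^2\gamma^2L^{24}}.
\]
\end{theorem}

The output is not required to have any margin. The proof occupies Section~\ref{sec:red}.

\subsection{Algorithms}

If we knew which target facet cuts off each negative point, we would only have to learn $t$ separate halfspaces. Instead we place the negative points in many overlapping random buckets, and maintain one halfspace for each bucket. A few of the buckets consist mostly of points cut off by a single target facet. Smaller buckets are more likely to be of this kind, but more of them are needed to cover the negative points. This is the source of the trade-off.

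\begin{theorem}\label{thm:alg}
There is a constant $C$ such that for every integer $s\ge C\gamma^{-3}t\log(t/\gamma)$, $(t,\gamma)$-separable sets can be learned with margin $\gamma/16$ from equivalence queries that are $s$-polyhedra. With probability at least $0.9$, the total runtime is at most
\[
T(s)=(ds)^{O(1)}\exp\left(O\left(\frac{\log^2(t/\gamma)}{\gamma^2\log s}\right)\right).
\]
\end{theorem}

The proof needs two lemmas. The first constructs the buckets. Given vectors $z_1,\dots,z_m\in\R^{d+1}$ and a threshold $\beta$, let $H(x)=\{j\in[m]:z_j\cdot x\ge\beta\}$ be the set of buckets that contain $x$.

\begin{lemma}\label{lem:buckets}
Let $r\ge2$ and $q=\kappa/(24tr)$. There are $\beta$ and
\[
m=(d/q)^{O(1)}\exp\left(O\left(\frac{\log^2(t/\kappa)}{\kappa^2\log(1/q)}\right)\right),
\]
depending only on $d,t,\kappa,r$, with the following property. Let $v_1,\dots,v_t$ have norm at most $1$, and let $z_1,\dots,z_m$ be independent standard Gaussian vectors. With probability at least $0.95$ there are weights $p_{ij}\ge0$ such that, for all $i\in[t]$ and all unit vectors $x$,
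\begin{enumerate}
\item $\sum_{j\in[m]}p_{ij}\le2$;
\item $\sum_{j\in H(x)}p_{ij}\ge1/r-q$ if $v_i\cdot x\ge\kappa$;
\item $\sum_{j\in H(x)}p_{ij}\le2q$ if $v_i\cdot x\le\kappa/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define $a\ge0$ by $\bar\Phi(a)=1/r$, and put
\[
\Lambda=\log(24t/\kappa),\qquad h=\sqrt{a^2+2\Lambda}-a,\qquad\eta=2h/\kappa,\qquad\beta=a+2h.
\]
Shifting the Gaussian integral gives $\bar\Phi(a+h)\le e^{-ah-h^2/2}\,\bar\Phi(a)=e^{-\Lambda}/r=q$. Integrating the density over $[a,a+1]$ gives $\bar\Phi(a)\ge e^{-a^2-2}$. Hence $a^2+2\Lambda\ge\log r+\Lambda=\log(1/q)$, and
\begin{equation}\label{eq:eta}
\eta^2\le\frac{16\Lambda^2}{\kappa^2(a^2+2\Lambda)}\le\frac{16\Lambda^2}{\kappa^2\log(1/q)}.
\end{equation}

Let $\pi_i(z)=\exp(\eta\,v_i\cdot z-\eta^2\nrm{v_i}^2/2)$ be the density of $N(\eta v_i,I)$ with respect to $N(0,I)$, and set $p_{ij}=\pi_i(z_j)/m$. Then $\E\pi_i=1$, $\E\pi_i^2\le e^{\eta^2}$, and
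\[
\E\sum_{j\in H(x)}p_{ij}=\bar\Phi(\beta-\eta\,v_i\cdot x).
\]
The right-hand side is at least $1/r$ when $v_i\cdot x\ge\kappa$, and at most $q$ when $v_i\cdot x\le\kappa/2$.

It remains to show that all the sums in the statement are within $q$ of their means. Halfspaces cut out at most $\Pi=(m+1)^{d+2}$ subsets of $\{z_1,\dots,z_m\}$, including the full set. By symmetrization and the maximal inequality for finitely many Rademacher sums, the largest deviation for a fixed $i$ has expectation at most
\[
\frac2m\,\E\sqrt{2\log(2\Pi)\sum_j\pi_i(z_j)^2}\le\sqrt{\frac{8e^{\eta^2}\log(2\Pi)}m}.
\]
By \eqref{eq:eta}, this is at most $q/(20t)$ for some $m$ of the stated size. Markov's inequality and a union bound over $i$ finish the proof.
\end{proof}

The second lemma lets us select few of the $m$ halfspaces. It is the $\eps$-net theorem of Haussler and Welzl \cite{HW}, with the margin in place of the dimension.

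\begin{lemma}\label{lem:net}
Let $\nu$ be a distribution on finitely many unit vectors, let $0<\eps\le1/2$, and let $s\ge\frac{C_1}{\eps\kappa^2}\log\frac1{\eps\kappa}$ for a suitable constant $C_1$. With probability at least $1/2$, a sample of $s$ draws from $\nu$ is \emph{good}: every unit vector $x$ with $\nu\{u:u\cdot x\ge\kappa/2\}\ge\eps$ satisfies $u\cdot x\ge\kappa/4$ for some sampled $u$.
\end{lemma}

\begin{proof}
Draw a second sample of size $s$. If the first sample fails at $x$, then with probability at least $1/2$ the second has at least $\eps s/2$ members with $u\cdot x\ge\kappa/2$. These are separated from the first sample with margin $\kappa/8$. By the Perceptron bound they are also separated by a signed sum of $O(\kappa^{-2})$ of the $2s$ vectors $(u,1)$.

Now pair the two samples and condition on the unordered pairs. There are $(4s+1)^{O(\kappa^{-2})}$ such sums. Each defines a halfspace, which avoids the first sample and contains $\eps s/2$ members of the second with probability at most $2^{-\eps s/2}$. So the first sample fails with probability at most $2(4s+1)^{O(\kappa^{-2})}2^{-\eps s/2}\le1/2$.
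\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
We work in the homogeneous form \eqref{eq:hom} and write $x$ for $\bar x$. With $q=\kappa/(24tr)$, take the largest $r$ for which $s$ meets the requirement of Lemma~\ref{lem:net} at $\eps=q/2$. The assumption on $s$ gives $r\ge2$, and we have $\log(1/q)=\Theta(\log s)$. Draw the buckets of Lemma~\ref{lem:buckets}, and suppose that its conclusion holds.

\emph{A convex relaxation.}
The learner maintains a tuple $U=(U_1,\dots,U_m)$ of vectors in $\R^{d+1}$. The direction of $U_j$ is the halfspace of bucket $j$, and its length is the weight of that halfspace. Define
\begin{align*}
f_0(U)&=\sum_j\nrm{U_j}-1,\\
f_{x,j}(U)&=U_j\cdot x+\kappa\nrm{U_j}&&\text{for positive $x$ and $j\in[m]$},\\
f_x(U)&=4q-\sum_{j\in H(x)}\left(U_j\cdot x-\tfrac\kappa2\nrm{U_j}\right)&&\text{for negative $x$}.
\end{align*}
These functions are convex and $2\sqrt m$-Lipschitz on $\R^{m(d+1)}$.

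All of them are nonpositive at the point $U^*$ given by $U_j^*=\frac1{2t}\sum_ip_{ij}v_i$. To see this, note that $\nrm{U_j^*}\le\frac1{2t}\sum_ip_{ij}$. This gives $f_0(U^*)\le0$ by item~1 of Lemma~\ref{lem:buckets}, and $f_{x,j}(U^*)\le0$ by \eqref{eq:hom}. For negative $x$ it gives
\[
4q-f_x(U^*)\ge\frac1{2t}\sum_i\left(v_i\cdot x-\frac\kappa2\right)\sum_{j\in H(x)}p_{ij}.
\]
By item~2, some term of the outer sum is at least $\frac\kappa2(\frac1r-q)$. By item~3, every term is at least $-3q$. So the right-hand side is at least $\frac1{2t}(\frac\kappa{2r}-4tq)=4q$, as required.

Put $\zeta=\kappa q/(2m)$. If one of these functions satisfies $f(U)\ge\zeta$, a \emph{step} replaces $U$ by $U-\frac\zeta{4m}G$, where $G$ is a subgradient of $f$ at $U$. Since $G\cdot(U-U^*)\ge\zeta$ and $\nrm G^2\le4m$, a step decreases $\nrm{U-U^*}^2$ by at least $\zeta^2/(4m)$. We start from $U=0$, where this quantity is at most $1$. Hence there are at most $4m/\zeta^2$ steps.

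\emph{A round of the learner.}
First take steps on $f_0$ until $\sum_j\nrm{U_j}\le2$. Call $j$ \emph{heavy} if $\nrm{U_j}\ge q/m$. Let $\nu$ be the distribution that picks a heavy $j$ with probability proportional to $\nrm{U_j}$ and returns $u_j=U_j/\nrm{U_j}$. Draw $s$ fresh vectors from $\nu$ and announce the polyhedron that they define. If no index is heavy, announce the whole space and regard the empty sample as good. On receiving a counterexample $x$, take a step if one of the functions $f_{x,j}$ or $f_x$ is at least $\zeta$ at $U$.

We claim that if the sample is good, every counterexample causes a step. Recall that $\kappa/4=\gamma/16$. If $x$ is positive, then $u_j\cdot x>-\kappa/4$ for some heavy $j$, and so $f_{x,j}(U)\ge\frac34\kappa q/m\ge\zeta$. If $x$ is negative, then every sampled $u$ has $u\cdot x<\kappa/4$. As the sample is good, the heavy indices with $u_j\cdot x\ge\kappa/2$ have total weight at most $2\cdot q/2=q$. The other heavy indices make no positive contribution to the sum in $f_x$, and the indices that are not heavy have total weight at most $q$. Hence $f_x(U)\ge2q\ge\zeta$.

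In every round the sample is good with conditional probability at least $1/2$. So with probability at least $0.95$ the process ends within $O(m/\zeta^2)$ rounds. The total time is $\poly(m,d,s)$, which is at most $T(s)$.
\end{proof}

Given a sample, we can play the teacher ourselves by scanning it. We can also verify the outcome, and restart when the time bound is exceeded. By Theorems~2.1 and~2.2 of \cite{GKKN}, which rest on \cite{BST,AK}, with probability $1-\delta$ every $s$-polyhedron that classifies $n$ independent examples with margin $\theta$ has error
$O\big((\theta^{-2}s\log s\log^2n+\log(1/\delta))/n\big)$.
This gives the following.

\begin{theorem}\label{thm:pac}
Let $s$ and $T(s)$ be as in Theorem~\ref{thm:alg}.
\begin{enumerate}
\item Given a $(t,\gamma)$-separable set of $n$ points, an $s$-polyhedron classifying it with margin $\gamma/16$ can be computed in expected time $O(nT(s))$.
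\item Every distribution with $(t,\gamma)$-separable support can be PAC learned by an $s$-polyhedron, with error $\eps$ and confidence $1-\delta$, from $n=\tilde O\big((s/\gamma^2+\log(1/\delta))/\eps\big)$ examples and in expected time $O(nT(s))$.
\end{enumerate}
For a suitable $s=(t/\gamma)^{\Theta(1/\gamma)}$ we have $T(s)=d^{O(1)}(t/\gamma)^{O(1/\gamma)}$.
\end{theorem}

\section{Hardness of fitting a given sample}\label{sec:red}

In this section we prove Theorem~\ref{thm:eth}. As in Theorem~\ref{thm:eq}, the negative points will be unit vectors. If the formula is satisfiable, $t$ random halfspaces at distance $2\gamma$ from the origin will separate them from the positive points. If it is far from satisfiable, the convex hull of the positive points will contain a ball of radius $\gamma L\sqrt A/2$. Then any single facet cuts off very few negative points.

Implied constants in this section depend only on $c_0,\eps_0,\Delta$, and $L$ is large in terms of these and of $k$. We fix $\gamma$ and $A$ and let $N\to\infty$. ``With high probability'' refers to this limit. Put
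\[
D=AL^{10},\qquad m=\left\lfloor\frac1{LD\gamma^2}\right\rfloor,\qquad
\omega=\left\lfloor\frac m{AL^{12}}\right\rfloor,\qquad t=\lceil e^{N/\omega}\rceil,\qquad\rho=\gamma\sqrt m.
\]
Then $\omega=\Theta(BL)$, $\rho^2\le1/(LD)$ and $\log(mD)=O(L)$. The bound on $A$ gives $DL=O(\omega/L^2)$.

\subsection{Blocks and labels}

Let $\alpha=\log(4/\eps_0)/\omega$. For each \emph{block} $j\in[m]$, form a set $S_j$ by including each clause independently with probability $\alpha$. A \emph{label} of block $j$ is a triple $(j,i,\sigma)$, where $i\in[t]$ and $\sigma$ is an assignment to the variables of $S_j$ that satisfies $S_j$. Two labels of different blocks \emph{conflict} if their assignments disagree on some variable. A \emph{clique} is a set of labels from distinct blocks, no two of which conflict.

\begin{lemma}\label{lem:conflict}
There is a constant $\delta_0>0$ for which the following holds with high probability. Each block has $t^{O(1)}$ labels, and they can be listed in time $t^{O(1)}$. If the formula is far from satisfiable, then any $b\ge\omega$ labels from distinct blocks include at least $\delta_0\binom b2$ conflicting pairs.
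\end{lemma}

\begin{proof}
In expectation, $S_j$ has $\alpha N$ clauses, any $\omega$ of the sets together miss at most $\eps_0N/4$ clauses, and any two of them share at most $3\Delta^2\alpha^2N$ variables. By the bounded differences inequality, with high probability all these quantities are at most twice the stated values. In particular $S_j$ has at most $6\alpha N=O(\log t)$ variables, which gives the first claim.

For the second claim, by averaging we may take $b=\omega$. Suppose that fewer than $\delta_0\binom\omega2$ pairs conflict. Then the labels disagree on at most $3\delta_0\Delta^2(\alpha\omega)^2N$ variables. For small $\delta_0$, these variables occur in fewer than $\eps_0N/2$ clauses. An assignment that follows the labels on all other variables violates fewer than $\eps_0N$ clauses, a contradiction.
\end{proof}

Next we show that cliques drawn from short lists of labels are confined to few sets of blocks.

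\begin{lemma}\label{lem:container}
Suppose that the formula is far from satisfiable and that the conclusion of Lemma~\ref{lem:conflict} holds. Let $\mathcal R_0$ be a set of labels with at most $D$ labels in each block. There is a family $\mathcal T$ of $e^{O(L^3)}$ sets, each consisting of fewer than $\omega$ blocks, such that every clique $Q\subseteq\mathcal R_0$ has all but $O(L^2)$ of its labels in the blocks of a single member of $\mathcal T$.
\end{lemma}

\begin{proof}
Suppose that $\mathcal R\subseteq\mathcal R_0$ meets $b\ge\omega$ blocks, and let $\mathcal R(j)$ be its part in block $j$. Apply Lemma~\ref{lem:conflict} to one uniformly random label from each nonempty part. By averaging, some $a\in\mathcal R$ satisfies $\sum_j\phi_j\ge\delta_0(b-1)$, where $\phi_j$ is the fraction of $\mathcal R(j)$ that conflicts with $a$. For each such $\mathcal R$ fix one such label, and call it the pivot.

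Given $Q$, start with $\mathcal R=\mathcal R_0$ and $F=\emptyset$. While $\mathcal R$ meets at least $\omega$ blocks, delete its pivot $a$ from $\mathcal R$. If $a\in Q$, also add $a$ to $F$ and delete all labels that conflict with $a$. Throughout we have $Q\subseteq F\cup\mathcal R$, and the final set $F$ determines the whole run.

Consider the potential $\Psi=\sum_j(1+\log|\mathcal R(j)|)$, summed over the nonempty parts. It never increases, and while the process runs it satisfies $1\le\Psi\le b(1+\log D)$. Deleting a fraction $\phi_j$ of $\mathcal R(j)$ lowers $\Psi$ by at least $\phi_j$. So each addition to $F$ multiplies $\Psi$ by at most $1-\Omega(1/L)$, and $|F|=O(L^2)$. There are thus $(mD+1)^{O(L^2)}=e^{O(L^3)}$ possible runs. For each run, put in $\mathcal T$ the set of blocks met by the final $\mathcal R$.
\end{proof}

\subsection{The positive points}

Let $\ell=\lceil C_2D\log t\rceil$ for a large constant $C_2$, and let $d=m\ell$. Note that
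\begin{equation}\label{eq:dim}
d\gamma^2=\Theta\left(\frac{\log t}L\right).
\end{equation}
Each block owns $\ell$ coordinates of $\R^d$. Every label $a$ receives a unit \emph{codeword} $c_a$, whose entries are independent and uniform in $\{\pm\ell^{-1/2}\}$ on the coordinates of its block, and zero elsewhere.

An $\ell\times D$ matrix with such entries has squared operator norm at most $2$, except with probability $2e^{-\Omega(\ell)}$ \cite[Theorem 5.39]{Ver}. For large $C_2$, a union bound shows that with high probability this holds for every set of at most $D$ codewords of a block. In that case, for every vector $y$ and every $\theta>0$,
\begin{equation}\label{eq:bessel}
\frac{2\nrm y^2}{\theta^2}<D\quad\Longrightarrow\quad
\text{each block has at most $\frac{2\nrm y^2}{\theta^2}$ labels with $|c_a\cdot y|\ge\theta$}.
\end{equation}

Call a subspace $E$ \emph{local} if it is the coordinate space of one block, or the span of at most $D$ codewords. Let $J(E)$ be the set of blocks involved. For $y\in E$ define
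\[
h_E(y)=\max\Big\{\rho\nrm y,\ \max_Q\sum_{a\in Q}c_a\cdot y\Big\},
\]
where $Q$ ranges over the cliques with exactly one label in each block of $J(E)$ and no others. The inner maximum is omitted if there is no such clique. The function $h_E$ is positively homogeneous and $\sqrt m$-Lipschitz.

For every local $E$ and every $y$ in a $(\gamma/3)$-net of the unit sphere of $E$, we create the positive point $\rho y/h_E(y)$. It has norm at most $1$. There are $t^{O(D)}$ local subspaces, each of dimension at most $\ell$. A grid provides nets of size $(1/\gamma)^{O(\ell)}$, and $h_E$ can be evaluated in time $t^{O(D)}$. So the positive points can be listed in time $t^{O(DL)}$.

\begin{lemma}\label{lem:ball}
Suppose that the formula is far from satisfiable, and that \eqref{eq:bessel} and the conclusion of Lemma~\ref{lem:conflict} hold. Then every halfspace containing the positive points contains the ball of radius $\gamma L\sqrt A/2$ about the origin.
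\end{lemma}

\begin{proof}
Suppose not. After enlarging the halfspace if necessary, we may write it as $\{x:2u\cdot x\le\rho\}$ with
\begin{equation}\label{eq:long}
\nrm u^2>\frac m{AL^2}.
\end{equation}
Let $E$ be local. On the net of $E$ we have $2u\cdot y\le h_E(y)\le\sqrt m$, so the projection of $2u$ to $E$ has norm at most $2\sqrt m$. Passing to the nearest net point, every unit vector $y\in E$ satisfies $2u\cdot y\le h_E(y)+3\sqrt m\cdot\gamma/3\le2h_E(y)$. Thus
\begin{equation}\label{eq:test}
u\cdot y\le h_E(y)\qquad\text{for every local $E$ and every $y\in E$}.
\end{equation}
We will construct a vector $y$ that violates \eqref{eq:test}.

\emph{Choosing a scale.}
Let $u_j$ be the part of $u$ in block $j$. Taking $y=u_j$ in \eqref{eq:test} gives $\nrm{u_j}\le1$. The blocks with $\nrm{u_j}^2\le1/(2AL^2)$ account for at most half of the right-hand side of \eqref{eq:long}. The others fall into $O(L)$ dyadic classes. So there are a power of two $\lambda\le1$ and a set $I_0$ of blocks with
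\[
\lambda/2<\nrm{u_j}\le\lambda\quad(j\in I_0),\qquad
|I_0|\lambda^2=\Omega\left(\frac m{AL^3}\right),\qquad
\frac1{\lambda^2}\le\frac{2D}{L^8}.
\]
Put $\theta=\lambda^2/L^2$. Since $\rho^2\le1/(LD)$, we have $\rho\lambda\le\theta$.

For $j\in I_0$ and $g>0$, let $y_j^g$ be the point nearest to $u_j$ in the polyhedron of all vectors $y$ of block $j$ that satisfy $|c_a\cdot y|\le g$ for every label $a$ of that block. This polyhedron contains the origin, so $\nrm{y_j^g}\le\lambda$. For $g=1$ we have $y_j^g=u_j$. For $g=\lambda^2/16$, inequality \eqref{eq:test} gives $u\cdot y_j^g\le\max(\rho\lambda,g)=\lambda^2/16$.

Now telescope over the $O(L)$ powers of two between these two values of $g$. Since $u\cdot u_j>\lambda^2/4$, each $j\in I_0$ has a value $g$ with $u\cdot(y_j^{2g}-y_j^g)=\Omega(\lambda^2/L)$. Keep the most common value $g\in[\lambda^2/16,1]$, and let $I\subseteq I_0$ be the blocks that have it. Writing $z_j=y_j^{2g}-y_j^g$, we get
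\[
|I|\lambda^2\ge\omega L^7,\qquad u\cdot z_j\ge4\theta,\qquad\nrm{z_j}\le2\lambda,\qquad|c_a\cdot z_j|\le3g
\]
for all $j\in I$ and all labels $a$.

By the optimality conditions for a nearest point, $u_j-y_j^g$ lies in the span of the codewords with $|c_a\cdot y_j^g|=g$. As $2\lambda^2/g^2\le512/\lambda^2<D$, there are at most $2\lambda^2/g^2$ of these by \eqref{eq:bessel}. The same argument applies with $2g$ in place of $g$. Hence $z_j$ lies in the span of at most $3\lambda^2/g^2$ codewords of block $j$.

\emph{Choosing the blocks.}
Let $\mathcal R_0$ consist, for each $j\in I$, of the labels $a$ of block $j$ with $c_a\cdot z_j\ge\theta$. By \eqref{eq:bessel}, each block contributes at most $8L^4/\lambda^2<D$ labels. Let $\mathcal T$ be the family given by Lemma~\ref{lem:container}. Put
\[
K=\lceil3gL^4/\theta\rceil\le4L^6g/\lambda^2,\qquad\text{so that}\qquad K/|I|\le4/(L\omega).
\]
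A uniformly random set $J\subseteq I$ of size $K$ meets a fixed member of $\mathcal T$ in $L^4/2$ or more blocks with probability at most $(\omega K/|I|)^{L^4/2}\le(4/L)^{L^4/2}$. Since $|\mathcal T|=e^{O(L^3)}$, we can fix a set $J$ for which this happens for no member. Then every clique in the blocks of $J$ has at most $L^4$ labels in $\mathcal R_0$.

\emph{The violated inequality.}
Let $y=\sum_{j\in J}z_j$. It lies in the span $E$ of at most
\[
3K\lambda^2/g^2\le12L^6/g\le192L^6/\lambda^2\le D
\]
codewords. So $E$ is local, and $J(E)=J$ because each $z_j$ is nonzero. Every clique $Q$ in the blocks of $J$ satisfies
\[
\sum_{a\in Q}c_a\cdot y\le K\theta+3gL^4\le2K\theta.
\]
Also $\rho\nrm y\le2\rho\lambda\sqrt K\le2K\theta$. Hence $h_E(y)\le2K\theta<4K\theta\le u\cdot y$, which contradicts \eqref{eq:test}.
\end{proof}

\subsection{Completing the reduction}

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
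To the positive points add $t^{5A}$ negative points, drawn independently and uniformly from $\{\pm d^{-1/2}\}^d$. In total there are $n=t^{O(DL)}$ points.

Suppose that the formula has a satisfying assignment $\psi$. For $i\in[t]$ let $Q_i$ be the clique of all labels $(j,i,\psi|_{S_j})$, and put $w_i=m^{-1/2}\sum_{a\in Q_i}c_a$. By the definition of $h_E$, every positive point $x$ has $w_i\cdot x\le\rho/\sqrt m=\gamma$. The vectors $w_i$ are independent and uniform on $\{\pm d^{-1/2}\}^d$. By \eqref{eq:cap} and \eqref{eq:dim}, a given negative point $x$ satisfies $w_i\cdot x\ge3\gamma$ with probability at least $t^{-1/2}$. So, except with probability $t^{5A}e^{-\sqrt t}$, every negative point satisfies this for some $i$. The set is then $(t,\gamma)$-separable.

Suppose instead that the formula is far from satisfiable. With high probability Lemma~\ref{lem:ball} applies. By \eqref{eq:cap} and \eqref{eq:dim}, a halfspace containing the positive points then cuts off a fraction at most
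\[
\exp(-d\gamma^2L^2A/8)=t^{-\Omega(AL)}\le t^{-2A}
\]
of the cube. Halfspaces have VC-dimension $d+1=t^{o(1)}$. So, by uniform convergence, with high probability every such halfspace cuts off a fraction at most $2t^{-2A}$ of the negative points. A consistent polyhedron therefore has at least $t^{2A}/2>t^A(d\log n)^k$ facets.

Rounding the points to rationals within distance $\gamma/10$ changes the margin and the radius in Lemma~\ref{lem:ball} only by constant factors. Starting the construction from $2\gamma$ absorbs this loss.

An algorithm as in the theorem would thus distinguish the two cases, since we can run it for the allotted time and check its output. The total time is $t^{O(kDL+B)}=t^{O(k\omega/L)}=e^{O(kN/L)}$. For large $L$ this contradicts Gap-ETH.
\end{proof}

\section{Conclusions and future directions}

For equivalence queries, the exponent of $t$ is of order $1/\gamma^2$ for polyhedra of polynomial size, and of order $1/\gamma$ for arbitrary polyhedra. For a given sample, the best possible value of $\max(A,B)$ lies between $\tilde\Omega(\gamma^{-2/3})$ and $O(1/\gamma)$, and it remains to determine it.

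Theorem~\ref{thm:eth} extends to PAC learners whose runtime is polynomial in $1/\eps$ and whose number of facets is polylogarithmic in $1/\eps$: run the learner on the uniform distribution over the sample with $\eps<1/n$. We do not know whether it holds at constant accuracy. Finally, both lower bounds need $t$ to be large compared with $1/\gamma$, and the trade-off for constant $t$ is open.

\appendix

\section{The improper upper bound}\label{app}

The construction below is that of Klivans and Servedio \cite{KS}, combined with the kernel Perceptron. We include it to justify the comparison made in the introduction.

Let $T_k$ be the Chebyshev polynomial of degree $k$. Since $T_k(1+\kappa)\ge\frac12(1+\sqrt{2\kappa})^k$, some $k=O(\gamma^{-1/2}\log t)$ has $T_k(1+\kappa)\ge4t$. Recall that $|T_k|\le1$ on $[0,1]$ and that $T_k$ increases on $[1,2]$. By \eqref{eq:hom}, the function
\[
\frac1t\sum_{i\in[t]}T_k(1+v_i\cdot\bar x)-2
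\]
is at most $-1$ on the positive points and at least $1$ on the negative points.

The coefficients of $T_k(1+z)$ are nonnegative and sum to $T_k(2)\le4^k$. So this function is linear in the features $(\bar x^{\otimes j})_{0\le j\le k}$, with a weight vector of norm at most $4^k+2$. The Perceptron with kernel $\sum_{j\le k}(\bar x\cdot\bar y)^j$ therefore makes at most $(k+1)(4^k+2)^2=t^{O(1/\sqrt\gamma)}$ mistakes.

\end{document}
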